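\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Posterior Matching for Moving Sources: Tracking Linear Systems at the Data-Rate Limit, and a Reversible Limit for Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior matching maximizes the information that each channel output carries about a source. We ask what it achieves when the source moves.

First, consider a scalar source with nondecreasing dynamics of gain at most $a\ge1$. Its initial state and disturbances may be dependent, and need only a bounded moment of some positive order. Suppose the memoryless feedback channel and its input satisfy a uniform version of the no-fixed-point condition. We prove that if $\log a<I(X;Y)<\infty$, posterior matching keeps some positive moment of the tracking error bounded. Every discrete memoryless channel of positive capacity has a capacity-achieving input that qualifies. For finite input alphabets and unstable linear sources with bounded, nonconstant i.i.d.\ disturbances, both conditions are also necessary for tracking from every prior. Time sharing extends sufficiency to vector linear systems.

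Second, consider a Brownian source in $\R^d$ whose prior has finite variance and entropy. It is sent over the white Gaussian channel by optimal-transport posterior matching, refreshed sufficiently often. For every centered, nondegenerate input law of finite power, the recentered posterior converges in total variation to the log-concave density $e^{-\varphi}$ whose moment measure is the input law. The code converges to a time-reversible rule: send $\nabla\varphi$ of the error, and integrate the output. For each convex coercive distortion, some input law makes this limit optimal among all causal codes.
\end{abstract}

\section{\bf Introduction}\label{sec:intro}
A sensor reporting to a controller and a person steering a machine through a neural interface face the same task. An encoder watches a state that keeps changing, and a decoder must follow that state through a noisy channel without waiting for a block to end. Information theory and control theory suggest different designs.

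\noindent{\bf Information Theory} suggests making each channel input independent of past outputs and giving it the capacity-achieving law. Posterior matching \cite{SF11} does this with one rule, the same at every time, that has no block length to tune.

\noindent{\bf Control Theory} asks that the estimation error stay bounded. For an unstable system over a general noisy channel, the known designs combine quantizers with block or tree codes \cite{SM06,Yuk12}.

Gorantla and Coleman \cite{GC11} placed both viewpoints in one framework for Markov sources. They proposed a sequential information gain cost, derived from the converse to the coding theorem. Posterior matching optimizes that cost, and for a {\it fixed} message point reliability follows although the cost does not ask for it. Separately, they showed that certain time-invariant codes with time-reversible dynamics, such as the $M/M/1$ queue, are optimal for suitable costs. This leaves two questions.
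\begin{enumerate}
\item[(a)] {\it Does posterior matching remain reliable when the source moves, up to the limit set by capacity?}
\item[(b)] {\it Is reversibility confined to special examples, or does posterior matching produce it?}
\end{enumerate}
We answer (a) positively for scalar monotone and vector linear sources, under a fixed-point condition on the channel. We answer (b) for Brownian sources over the white Gaussian channel: posterior matching converges to a reversible code, and we identify that code.

\subsection{\bf Example: Maximal Information Gain without Tracking}
Let the input be uniform on $\{0,1,2,3\}$ and let the output be its parity. Posterior matching sends the index of the posterior quartile that contains the source. The outputs are fair i.i.d.\ bits, so the information gain equals capacity at every step. Yet an output says nothing about which side of the median the source is on. If the posterior consists of two distant lumps of equal mass and the source is unstable, the lumps separate forever.

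For a fixed message this is the fixed-point obstruction of \cite{SF11}. A moving source raises a further difficulty. Even when each gap in the posterior is eventually resolved, disturbances and channel noise keep opening new gaps, and the dynamics keep stretching them. Entropy does not see the width of a gap, so an entropy balance cannot decide which effect wins.

\subsection{\bf Related Work}
Posterior matching generalizes the schemes of Horstein \cite{Hor63} and of Schalkwijk and Kailath \cite{SK66}. For a fixed message, Shayevitz and Feder \cite{SF11} proved under regularity conditions that it achieves $I(X;Y)$. Mesa, Ma, Gorantla and Coleman \cite{MMGC} extended it to higher dimensions by optimal transport and characterized its reliability. Waeber, Frazier and Henderson \cite{WFH} proved geometric decay of the mean error of Horstein's scheme. Recent work treats distortion \cite{Xu26} and non-asymptotic bounds \cite{Yav26}. A variant for streaming bits over the binary symmetric channel, with an application to control, appears in \cite{LKJK}.

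The data-rate limit itself is not new. Capacity is the threshold for weak notions of stability \cite{TM04,Yuk12}, while a moment of prescribed order is governed by anytime capacity \cite{SM06}. In the jointly Gaussian scalar case, posterior matching is the linear innovations code, whose optimality is classical \cite{BB89}. To our knowledge, it was not known outside that case that matching the posterior of the state attains the limit.

Reversible policies minimize information rates for sources with independent increments. Li, Khisti and Mahajan \cite{LKM} proved this for a finite battery model. Leighton {\it et al.} \cite{Lei26} derived it for controlled diffusions and jump processes, together with the link to a Schr\"odinger ground state. Those policies are designed around a target error law. Our contribution is that posterior matching, which is given no such target, converges to one of them. The limit is described by the moment measures of Cordero-Erausquin and Klartag \cite{CK15}, and our Lyapunov function is the functional by which Santambrogio \cite{San16} characterized them.

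\subsection{\bf Paper Outline and Main Results}
{\bf Sections~\ref{sec:defns} and~\ref{sec:setup}} give the notation and the problem.

{\bf Section~\ref{sec:track}} treats discrete time. Assuming a bounded disturbance moment and a {\it separating} channel (Definition~\ref{def:sep}), it shows:
\begin{itemize}
\item posterior matching bounds some moment of the error of a scalar monotone source of gain $a\ge1$ when $I(X;Y)>\log a$ (Theorem~\ref{thm:track});
\item the conditions are exact for finite input alphabets and unstable linear sources with bounded, nonconstant i.i.d.\ disturbances (Theorem~\ref{thm:iff});
\item time sharing gives the corresponding result for vector linear systems (Corollary~\ref{cor:vector}).
\end{itemize}

{\bf Section~\ref{sec:brown}} treats a Brownian source over the white Gaussian channel. For a centered, nondegenerate input law of finite power and a prior of finite variance and entropy, it shows:
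\begin{itemize}
\item a dissipation inequality valid for every causal code (Lemma~\ref{lem:lyap});
\item convergence of sufficiently often refreshed posterior matching to a reversible code (Theorem~\ref{thm:brown});
\item optimality of the limit for any convex coercive distortion, when the input law is chosen accordingly (Corollary~\ref{cor:opt}).
\end{itemize}

{\bf Section~\ref{sec:examples}} gives examples and {\bf Section~\ref{sec:disc}} concludes. The lemmas are proved in the appendices.

\section{\bf Definitions and Notations}\label{sec:defns}
\noindent{\bf Probabilistic Notation:}
\begin{itemize}
\item $Y^i=(Y_1,\dots,Y_i)$. We identify an absolutely continuous law with its density.
\item For a law $p$ on $\R$, the mass missed by the best interval of length $t$ is
\[ \tau_p(t)=\min_x\; p\big(\R\setminus[x,x+t]\big). \]
If $\tau_p(t)<1/2$, the best interval contains every median $z$ of $p$. Hence, for every $t$,
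\begin{equation}\label{eq:median}
p(\{w:|w-z|>t\})\le 2\tau_p(t).
\end{equation}
\end{itemize}
\noindent{\bf Information Theoretic Notation:}
\begin{itemize}
\item Logarithms are natural, $h$ is differential entropy, and $D(\cdot\|\cdot)$ is divergence.
\item A density $p$ has score $\sigma_p=-\nabla\log p$ and Fisher information $J(p)=\int|\sigma_p|^2dp=4\int|\nabla\sqrt p|^2$. We set $J(p)=\infty$ if $\sqrt p\notin H^1$. The functional $J$ is weakly lower semicontinuous.
\end{itemize}
\noindent{\bf Optimal Transport Notation:}
\begin{itemize}
\item $\nu$ is a centered law on $\R^d$, not supported on a hyperplane, with power $P=\int|x|^2d\nu<\infty$.
\item For a density $p$, $\Gamma_p$ is the unique gradient of a convex function that pushes $p$ to $\nu$. It induces the only coupling of $p$ and $\nu$ with cyclically monotone support \cite{McC95}.
\item $\mathcal W_2$ is the quadratic Wasserstein distance. For $p$ with a finite first moment, put
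\[ K(p)=\sup\{\E[W\cdot X]:W\sim p,\ X\sim\nu\},\qquad L(p)=K(p)-h(p). \]
The functional $K$ is invariant under translations. It is concave under mixtures, because couplings can be mixed. For a density of finite variance, $K(p)=\int w\cdot\Gamma_p(w)\,dp$.
\end{itemize}

\section{\bf Problem Setup}\label{sec:setup}
\noindent{\bf The source:} $W$ is a real process satisfying
\begin{equation}\label{eq:source}
W_{i+1}=f_i(W_i)+V_i,\qquad \E|W_1|^{\eps}+\sup_i\E|V_i|^{\eps}<\infty
\end{equation}
for some $\eps>0$. Each $f_i$ is nondecreasing and $a$-Lipschitz, where $a\ge1$. It may depend on the outputs $Y^i$, which allows for control. We assume no independence for the $V_i$.

\noindent{\bf The channel:} Given $W^i$, $Y^{i-1}$ and the encoder's randomness up to time $i$, the output $Y_i$ has law $P_{Y|X=X_i}$. The alphabets are standard Borel.

\noindent{\bf The encoder:} Let $B_{i|j}$ be the conditional law of $W_i$ given $Y^j$, and let $F_i$ be the distribution function of $B_{i|i-1}$. Fix a measurable map $g$ that sends the uniform law on $(0,1)$ to the input law. For real inputs, or an ordered finite alphabet, $g$ is the quantile function. Posterior matching sends
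\[ X_i=g(\Theta_i),\qquad \Theta_i=F_i(W_i). \]
At an atom, $\Theta_i$ is instead drawn uniformly from $[F_i(W_i-),F_i(W_i)]$.

\noindent{\bf The decoder:} $Z_i$ is a median of $B_{i|i}$. We say that the code {\it tracks} $W$ if $\sup_i\E|W_i-Z_i|^s<\infty$ for some $s>0$.

\noindent{\bf Belief update:} Let $\Theta$ be uniform, let $X=g(\Theta)$, and let $Y$ be the resulting output. Each pair $(\Theta_i,Y_i)$ has the law of $(\Theta,Y)$ and is independent of $Y^{i-1}$. In particular, the outputs are i.i.d. We assume throughout that
\[ I_*=I(X;Y)=I(\Theta;Y)<\infty . \]
Then $G_y(\theta)=\P(\Theta\le\theta|Y=y)$ has a density $\gamma_y$, and $I_*=\E\log\gamma_Y(\Theta)$. By Bayes' rule,
\begin{equation}\label{eq:mart}
\E\,G_Y(\theta)=\theta,\qquad \E\sqrt{G_Y(\theta)(1-G_Y(\theta))}=b(\theta)\sqrt{\theta(1-\theta)},
\end{equation}
where $b(\theta)$ is the Bhattacharyya coefficient of $P_{Y|\Theta\le\theta}$ and $P_{Y|\Theta>\theta}$.

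\begin{definition}\label{def:sep}
A point $\theta\in(0,1)$ is a fixed point if $G_Y(\theta)=\theta$ almost surely, or equivalently if $b(\theta)=1$. The input/channel pair is separating if $\beta=\sup_{0<\theta<1}b(\theta)<1$.
\end{definition}

\begin{lemma}\label{lem:sep}
\begin{enumerate}
\item[(a)] With a finite input alphabet, a pair is separating if and only if it has no fixed point.
\item[(b)] Every discrete memoryless channel with finite alphabets and positive capacity has a capacity-achieving input that is separating for every ordering of its letters.
\item[(c)] Every real additive noise channel with a nonconstant input is separating.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:sep}.

\section{\bf Main Tracking Results}\label{sec:track}
We compare the true posterior with the posterior that a fixed message would have after the same outputs. Put $\omega_y(u)=\min\{\theta:G_y(\theta)\ge u\}$. For i.i.d.\ outputs $Y_1,\dots,Y_k$, define
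\[ G^k=G_{Y_k}\circ\dots\circ G_{Y_1},\qquad \omega^k=\omega_{Y_1}\circ\dots\circ\omega_{Y_k}. \]
Let $U$ be uniform and independent of the outputs. Then $\omega^k(U)$ is uniform, and its conditional distribution function given $Y^k$ is $G^k$. It plays the role of the fixed message, and $\omega^k(1/2)$ is its posterior median. Iterating \eqref{eq:mart} gives
\begin{equation}\label{eq:martk}
\E\,G^k(\theta)=\theta,\qquad \E\sqrt{G^k(\theta)(1-G^k(\theta))}\le\beta^k\sqrt{\theta(1-\theta)} .
\end{equation}

The first lemma is the fixed-message theorem of \cite{SF11}, with separation in place of their regularity conditions.
\begin{lemma}\label{lem:static}
If the pair is separating and $R<I_*$, then $\P\big(|\omega^k(U)-\omega^k(1/2)|>e^{-kR}\big)\to0$.
\end{lemma}
The proof, in Appendix~\ref{app:static}, adapts a maximal function argument that Malicet \cite{Mal17} used for random circle homeomorphisms.

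Now consider the block of times $n,\dots,n+k-1$, and build $G^k$ from the outputs in that block. Write $\E_n$ for expectation given $Y^{n-1}$, and put
\[ p=B_{n|n-1},\qquad p'=B_{n+k|n+k-1},\qquad \delta(t)=\sum_{j=n}^{n+k-1}\P\Big(|V_j|>\frac t{2k}\,\Big|\,Y^{n-1}\Big). \]
The next lemma holds whatever the shape of $p$.
\begin{lemma}\label{lem:compare}
Fix $Y^{n-1}$ and $t>0$. Suppose $x\in\R$ and $\theta,\theta'\in[0,1]$ satisfy $p((-\infty,x))\le\theta$ and $p((x+t,\infty))\le1-\theta'$. Then
\[ \tau_{p'}(2a^kt)\le G^k(\theta)+1-G^k(\theta')+\Delta \]
for a random variable $\Delta\ge0$ with $\E_n\Delta\le2\delta(t)$.
\end{lemma}
The proof is in Appendix~\ref{app:compare}. We can now prove the main theorem of this section.

\begin{theorem}\label{thm:track}
Let the pair be separating, and let $\log a<I_*<\infty$. Then posterior matching tracks every source of the form \eqref{eq:source}. The order $s$ of the bounded moment depends only on the pair, $a$ and $\eps$.
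\end{theorem}
\begin{IEEEproof}
Choose $\log a<R<R'<I_*$, and choose $\eta>0$ with $a(e^{-R}+\eta)<1$. Put $M=\lceil e^{kR}\rceil$ and
\[ \zeta_k=\P\big(|\omega^k(U)-\omega^k(1/2)|>e^{-kR'}\big)+2(M+1)e^{-kR'} . \]
By Lemma~\ref{lem:static}, $\zeta_k\to0$. Fix $k>2/\eps$, $k\ge1$, so large that
\[ \sqrt{\zeta_k}\le\eta^2/2,\qquad \sqrt2\,\beta^k\le\eta/2,\qquad \kappa:=2^{1/k}a(e^{-R}+\eta)<1 . \]
We claim that at every scale $t>0$,
\begin{equation}\label{eq:scale}
\E_n\sqrt{\tau_{p'}(2a^kt)}\le\sqrt{\tau_p(Mt)}+\eta\sqrt{\tau_p(t)}+\sqrt{2M\delta(t)} .
\end{equation}

{\it Case 1: $\sqrt{\tau_p(t)}\ge\eta/2$.} Let $[x_0,x_0+Mt]$ attain $\tau_p(Mt)$, and put $x_j=x_0+jt$. Let $\theta_0=p((-\infty,x_0))$, and let $\theta_j=p((-\infty,x_j])$ for $1\le j\le M$. Applying Lemma~\ref{lem:compare} to each interval $[x_{j-1},x_j]$ gives
\[ \E_n\,\tau_{p'}(2a^kt)\le1-\E_n\max_j\big[G^k(\theta_j)-G^k(\theta_{j-1})\big]+2M\delta(t). \]
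The expected maximum is at least the probability that $\omega^k(U)$ and $\omega^k(1/2)$ lie in a common cell $(\theta_{j-1},\theta_j]$. This can fail in only three ways:
\begin{itemize}
\item $\omega^k(U)\notin(\theta_0,\theta_M]$, which has probability $\tau_p(Mt)$;
\item $\omega^k(U)$ is within $e^{-kR'}$ of some $\theta_j$;
\item $|\omega^k(U)-\omega^k(1/2)|>e^{-kR'}$.
\end{itemize}
The last two have total probability at most $\zeta_k$. Hence $\E_n\tau_{p'}(2a^kt)\le\tau_p(Mt)+\zeta_k+2M\delta(t)$. Jensen's inequality and $\sqrt{\zeta_k}\le\eta\sqrt{\tau_p(t)}$ give \eqref{eq:scale}.

{\it Case 2: $\sqrt{\tau_p(t)}<\eta/2$.} Apply Lemma~\ref{lem:compare} to an interval attaining $\tau=\tau_p(t)$, with $\theta+(1-\theta')=\tau$. Since $\sqrt v\le\sqrt{v(1-v)}+v$ on $[0,1]$, \eqref{eq:martk} gives $\E_n\sqrt{G^k(\theta)}\le\beta^k\sqrt\theta+\theta$. The same bound holds for $1-G^k(\theta')$, with $1-\theta'$ in place of $\theta$. Therefore
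\[ \E_n\sqrt{\tau_{p'}(2a^kt)}\le\beta^k\sqrt{2\tau}+\tau+\sqrt{2\delta(t)}\le\eta\sqrt\tau+\sqrt{2\delta(t)}, \]
which completes the proof of \eqref{eq:scale}.

We now sum over scales. Take $s=1/k$ and define
\[ \Psi(p)=\int_0^\infty\sqrt{\tau_p(t)}\,d(t^s),\qquad \psi_n=\E\,\Psi(B_{n|n-1}). \]
Note that $\int\sqrt{\tau_p(ct)}\,d(t^s)=c^{-s}\Psi(p)$, that $(2a^k)^s=2^{1/k}a$, and that $M^{-s}\le e^{-R}$. The Jensen and Markov inequalities give $\E\sqrt{\delta(t)}\le c\min(1,t^{-\eps/2})$, with $c$ independent of $n$. This is integrable against $d(t^s)$ because $s<\eps/2$. Integrating \eqref{eq:scale} therefore yields
\[ \psi_{n+k}\le\kappa\psi_n+c', \]
with $c'$ independent of $n$.

To start the recursion, put $z_1=0$ and $z_{i+1}=f_i(z_i)$. Then $z_n$ is a function of $Y^{n-1}$, and $|W_{i+1}-z_{i+1}|\le a|W_i-z_i|+|V_i|$. So $\E|W_n-z_n|^\eps<\infty$. Since $\E\,\tau_{B_{n|n-1}}(t)\le\P(|W_n-z_n|>t/2)$, each $\psi_n$ is finite. Hence $\sup_n\psi_n<\infty$.

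Finally, $\tau_p(t)$ is concave in $p$, so $\E\,\tau_{B_{n|n}}(t)\le\E\,\tau_{B_{n|n-1}}(t)$. With \eqref{eq:median} and $\tau\le\sqrt\tau$, this gives $\E|W_n-Z_n|^s\le2\psi_n$.
\end{IEEEproof}

\begin{remark}
The order $s$ cannot be prescribed under a capacity condition alone \cite{SM06}. For example, on a channel that erases with probability $e$, runs of erasures force $e\,a^s\le1$ for a linear source of gain $a$ with a nondegenerate prior and independent disturbances.
\end{remark}

\begin{theorem}\label{thm:iff}
Let the input alphabet be finite, and let $W_{i+1}=aW_i+V_i$ with $a>1$. Suppose the $V_i$ are i.i.d., bounded and nonconstant, with $V_i$ independent of $(W^i,Y^i)$. Then posterior matching tracks $W$ from every bounded, compactly supported prior density if and only if $I_*>\log a$ and there is no fixed point.
\end{theorem}
\begin{IEEEproof}
Sufficiency follows from Theorem~\ref{thm:track} and Lemma~\ref{lem:sep}(a).

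Suppose $\theta$ is a fixed point and $|V_i|\le v$. Take $r_1>v/(a-1)$, and take a prior with mass $\theta$ on $(-\infty,-r_1]$ and the rest on $[r_1,\infty)$. An observation does not change these masses. By induction, $B_{i|i}$ has mass $\theta$ on $(-\infty,-r_i]$ and the rest on $[r_i,\infty)$, where $r_{i+1}=ar_i-v\to\infty$. Thus $\P(|W_i-Z_i|\ge r_i)\ge\min(\theta,1-\theta)$, and tracking fails.

Next suppose that the code tracks $W$, and put $E_i=W_i-Z_i$. Then
\begin{align*}
h(W_{i+1}|Y^{i+1})&\ge h(W_{i+1}|Y^i)-I_*\\
&=h(W_i|Y^i)+\log a+I(V_i;W_{i+1}|Y^i)-I_*\\
&\ge h(W_i|Y^i)+\log a+I(V_i;V_i+aE_i)-I_*,
\end{align*}
where the last two steps use the independence of $V_i$ from $(W_i,Y^i)$.

We claim that $\liminf_i I(V_i;V_i+aE_i)>0$. Otherwise, tightness of the $E_i$ and lower semicontinuity of mutual information give independent $V$ and $E$ such that $V+aE$ is independent of $V$. Two distinct translates of the law of $aE$ would then coincide, which is impossible.

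The moment bound keeps $h(W_i|Y^i)\le h(E_i)$ bounded above, and $h(W_1|Y_1)>-\infty$. Hence $I_*>\log a$.
\end{IEEEproof}

Theorem~\ref{thm:track} allows dependent disturbances with arbitrarily small moments. The tracking error of one coordinate can therefore serve as a disturbance for the next.

\begin{corollary}\label{cor:vector}
Let $W_{i+1}=AW_i+C_i+V_i$ in $\R^d$, where $C_i$ is a function of $Y^i$. Suppose $W_1$ and the $V_i$ are exogenous and satisfy the moment bound in \eqref{eq:source}. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$. If the pair is separating and
\[ \textstyle\sum_j\log^+|\lambda_j|<I_*<\infty, \]
then $d$ scalar posterior matching encoders, sharing the channel periodically, track $W$.
\end{corollary}
\begin{IEEEproof}
In a real Jordan basis there is an orthogonal matrix $O$, made of signs and plane rotations, that commutes with $A$ and makes $T=O^{-1}A$ upper triangular with diagonal entries $|\lambda_j|$. The process $\tilde W_i=O^{-i}W_i$ satisfies $\tilde W_{i+1}=T\tilde W_i+\tilde C_i+\tilde V_i$, with $|\tilde V_i|=|V_i|$.

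Choose positive integers $n_j$, with sum $\ell$, such that $n_jI_*>\ell\log^+|\lambda_j|$. Give coordinate $j$ a fixed set of $n_j$ slots in each period of length $\ell$. Let $\tilde Z^l_i$ denote the estimate of coordinate $l$. Both ends can compute
\[ c^j_1=0,\qquad c^j_{i+1}=|\lambda_j|c^j_i+\sum_{l>j}T_{jl}\tilde Z^l_i+\tilde C^j_i . \]
The residual $\xi^j_i=\tilde W^j_i-c^j_i$ obeys
\[ \xi^j_{i+1}=|\lambda_j|\xi^j_i+\sum_{l>j}T_{jl}(\tilde W^l_i-\tilde Z^l_i)+\tilde V^j_i . \]
Encoder $j$ applies posterior matching to $\xi^j$, conditioning only on the outputs of its own slots.

Suppose the coordinates $l>j$ are tracked. Then the disturbance of $\xi^j$ has a bounded moment. Sampled at its own slots, $\xi^j$ has gain at most one if $|\lambda_j|\le1$. Otherwise a periodic positive rescaling, which does not change the encoder, makes its gain the constant $|\lambda_j|^{\ell/n_j}<e^{I_*}$. In both cases Theorem~\ref{thm:track} applies. Between slots we extrapolate the last estimate of $\xi^j$ for at most $\ell$ steps, which preserves a bounded moment, and we add $c^j_i$ to obtain $\tilde Z^j_i$. Downward induction on $j$ finishes the proof.
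\end{IEEEproof}

\section{\bf The Brownian Source and Time-Reversibility}\label{sec:brown}
In continuous time we can also say what the posterior converges to. Let $W_t-W_0$ be a standard Brownian motion in $\R^d$, independent of $W_0$. The prior has finite variance and finite entropy. The channel is
\[ dY_t=X_t\,dt+dN_t,\qquad Y_0=0, \]
where $N$ is a standard Brownian motion in $\R^d$ independent of $W$.

A {\it code} is an input process $X$ that is progressively measurable with respect to $(W,N)$ and an independent seed, with $\E\int_0^T|X_t|^2dt<\infty$ for all $T$. This includes all causal encoders with feedback. Let $\cF_t=\sigma(Y_u:u\le t)$, and let $B_t$ be the conditional law of $W_t$ given $\cF_t$. We use jointly measurable versions throughout.

\begin{lemma}\label{lem:entropy}
For every code, $B_t$ has a density and $\E\,h(B_t)$ is finite. For $t_0<t_1$,
\[ \E\,h(B_{t_1})\ge\E\,h(B_{t_0})+\frac12\int_{t_0}^{t_1}\big(\E J(B_t)-\E|X_t|^2\big)\,dt . \]
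\end{lemma}
This entropy balance is the counterpart of the bound in \cite{Lei26}. It is proved in Appendix~\ref{app:entropy}. It lets us define the {\it matched input} and, for almost every $t$, the {\it posterior score}:
\[ X^*_t=\Gamma_{B_t}(W_t),\qquad S_t=\sigma_{B_t}(W_t). \]
The matched input has law $\nu$ and is independent of $\cF_t$. For $d=1$ it is the rule of Section~\ref{sec:setup}. For $d>1$ we use optimal transport as in \cite{MMGC}, but compute the map directly from the current posterior.

\begin{definition}\label{def:pm}
A code is a posterior matching code for $\nu$ if $\int_0^\infty\E|X_t-X^*_t|^2dt<\infty$.
\end{definition}
This covers any exact solution of $X_t=X^*_t$. It also covers ordinary discrete-time posterior matching, refreshed often enough, so such codes always exist.

\begin{lemma}\label{lem:hold}
There are numbers $\delta_m>0$, depending only on $\nu$ and the prior, with the following property. Let the refresh times $0=t_0<t_1<\cdots\to\infty$ include the integers and have gaps at most $\delta_m$ in $[m,m+1]$. Then the code that sends $X^*_{t_i}$ throughout $[t_i,t_{i+1})$ is a posterior matching code.
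\end{lemma}
The proof is in Appendix~\ref{app:hold}. We use the following results of Santambrogio \cite[Props.~2.1, 3.1, 3.2 and Thm.~4.1]{San16}.
\begin{itemize}
\item[(M1)] There are $c,c'>0$ such that centered densities satisfy $K(p)\ge c\int|w|\,dp$ and $h(p)\le c'+(\int|w|\,dp)^{1/2}$.
\item[(M2)] Along weakly convergent sequences with bounded first moments, $h$ is upper semicontinuous. If the laws are centered, $K$ is lower semicontinuous.
\item[(M3)] $L$ has a minimizer $\pi$, unique up to translation. It has the form $\pi=e^{-\varphi}$, where $\varphi:\R^d\to(-\infty,\infty]$ is convex and $\nabla\varphi=\Gamma_\pi$.
\end{itemize}
In the language of \cite{CK15}, $\nu$ is the moment measure of $\varphi$. We normalize $\pi$ so that each coordinate has median zero, and we set $\nabla\varphi=0$ where it is undefined. The decoder's estimate $Z_t$ is a coordinatewise median of $B_t$.

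The key fact is that $L$ is a Lyapunov function for the nonlinear filter under posterior matching.
\begin{lemma}\label{lem:lyap}
For every code and all $t_0<t_1$,
\begin{equation}\label{eq:lyap}
\E L(B_{t_1})+\frac12\int_{t_0}^{t_1}\E|X^*_t-S_t|^2dt\;\le\;\E L(B_{t_0})+\frac12\int_{t_0}^{t_1}\E|X^*_t-X_t|^2dt .
\end{equation}
\end{lemma}
\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(a)] If $p$ has finite variance and finite Fisher information, then
\[ L(p)-L(\pi)\le\|\Gamma_p-\sigma_p\|_{L^2(p)}\,\mathcal W_2(p,\pi). \]
\item[(b)] If $L(p_m)\to L(\pi)$ and $z_m$ is a coordinatewise median of $p_m$, then $\|p_m(\cdot+z_m)-\pi\|_1\to0$.
\end{enumerate}
\end{lemma}
These lemmas are proved in Appendices~\ref{app:lyap} and~\ref{app:gap}. They give the main theorem of this section.

\begin{theorem}\label{thm:brown}
Let $\nu$ be centered, of finite power, and not supported on a hyperplane. Let the prior have finite variance and entropy. Then every posterior matching code for $\nu$ satisfies:
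\begin{enumerate}
\item[(a)] $\int_0^\infty\E|X_t-S_t|^2dt<\infty$;
\item[(b)] $\E\,\|B_t(\cdot+Z_t)-e^{-\varphi}\|_1\to0$ as $t\to\infty$;
\item[(c)] for each $u>0$, in probability as $t\to\infty$,
\[ X^*_t-\nabla\varphi(W_t-Z_t)\to0,\qquad (Z_{t+u}-Z_t)-(Y_{t+u}-Y_t)\to0 . \]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $\ell(t)=\E L(B_t)-L(\pi)\ge0$ and $e(t)=\E|X^*_t-S_t|^2$. By \eqref{eq:lyap} and Definition~\ref{def:pm}, $\int_0^\infty e(t)\,dt<\infty$. This proves (a).

Inequality \eqref{eq:lyap} also shows that $\ell(t)-\frac12\int_0^t\E|X^*_u-X_u|^2du$ is nonincreasing, so $\ell(t)$ has a limit. Moreover,
\[ \E\,\mathcal W_2^2(B_t,\pi)\le2\E|W_t|^2+2\int|w|^2d\pi\le c(1+t). \]
Lemma~\ref{lem:gap}(a) and the Cauchy--Schwarz inequality give $\ell(t)^2\le c(1+t)e(t)$ for almost every $t$. A positive limit for $\ell$ would make $\int e$ diverge. Hence $\ell(t)\to0$, so $L(B_t)\to L(\pi)$ in probability. Lemma~\ref{lem:gap}(b) now gives (b).

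The first limit in (c) follows from (b) and the stability of transport maps (Lemma~\ref{lem:stable} in Appendix~\ref{app:hold}, with $\mathcal K=\{\pi\}$).

For the second, put $\xi_r=W_{t+r}-Z_t-(Y_{t+r}-Y_t)$ and $f(w)=e^{\mathrm i\,v\cdot w}$. The martingale part of $\xi$ has covariance $2rI$. It\^o's formula gives
\begin{align*}
\E f(\xi_u)-\E f(\xi_0)&=\int_0^u\E\big[\Delta f(\xi_r)-X_{t+r}\cdot\nabla f(\xi_r)\big]dr\\
&=\int_0^u\E\big[(S_{t+r}-X_{t+r})\cdot\nabla f(\xi_r)\big]dr,
\end{align*}
where the second equality is integration by parts against $B_{t+r}$. By (a), this tends to zero.

Let $\Xi_t=(Z_{t+u}-Z_t)-(Y_{t+u}-Y_t)$. It is $\cF_{t+u}$-measurable, and $\xi_u=W_{t+u}-Z_{t+u}+\Xi_t$. With $\hat\pi$ the characteristic function of $\pi$, (b) gives
\[ \E f(\xi_0)\to\hat\pi(v),\qquad \E f(\xi_u)=\hat\pi(v)\,\E e^{\mathrm i\,v\cdot\Xi_t}+o(1). \]
Hence $\E e^{\mathrm i\,v\cdot\Xi_t}\to1$ for all $v$ near zero, so $\Xi_t\to0$ in probability.
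\end{IEEEproof}

\subsection{The Limiting Code and Inverse Optimal Control}
By part (c), the infinite-dimensional filter reduces in the limit to the time-invariant rule
\begin{equation}\label{eq:limit}
X_t=\nabla\varphi(W_t-Z_t),\qquad dZ_t=dY_t .
\end{equation}
This is the architecture of the queue in \cite{GC11}: the decoder accumulates the outputs, and the input depends only on the backlog $E_t=W_t-Z_t$. Under \eqref{eq:limit},
\[ dE_t=-\nabla\varphi(E_t)\,dt+d(W_t-N_t). \]
This is the Langevin equation for $\pi$, and for finite $\varphi$ its stationary solution is time-reversible. Part (b) is the corresponding Burke property: in the limit, the backlog is independent of all past outputs.

Now let $\rho\ge0$ be a convex distortion with $\rho(w)\to\infty$ as $|w|\to\infty$, and let $\alpha>0$. Define
\[ \Lambda=\min_p\Big\{\int\rho\,dp+\alpha J(p)\Big\}. \]
The minimizer $p_\rho$ is the square of the positive ground state of $-4\alpha\Delta+\rho$. It is log-concave by a theorem of Brascamp and Lieb \cite{BL76}. Let $\nu_\rho$ be the law of $\sigma_{p_\rho}$ under $p_\rho$.

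\begin{corollary}\label{cor:opt}
Every code, with any $\cF_t$-adapted estimate $\hat W_t$, satisfies
\[ \liminf_{T\to\infty}\frac1T\int_0^T\E\big[\rho(W_t-\hat W_t)+\alpha|X_t|^2\big]dt\ge\Lambda . \]
Under a posterior matching code for $\nu_\rho$, with $\hat W_t$ equal to $Z_t$ plus a suitable constant, the error law converges in total variation to $p_\rho$ and the average power converges to $J(p_\rho)$. These limits have cost exactly $\Lambda$.
\end{corollary}
\begin{IEEEproof}
Since $\E h(B_T)\le h(W_T)=O(\log T)$, Lemma~\ref{lem:entropy} gives $\int_0^T\E|X_t|^2dt\ge\int_0^T\E J(B_t)\,dt-O(\log T)$. Applying the definition of $\Lambda$ to $B_t(\cdot+\hat W_t)$ gives the lower bound.

The law $\nu_\rho$ is centered and has power $J(p_\rho)$. It is not supported on a hyperplane, since a density cannot be constant along a direction. For $\nu=\nu_\rho$, log-concavity gives $\Gamma_{p_\rho}=\sigma_{p_\rho}$. By Lemma~\ref{lem:gap}(a) and (M3), $p_\rho$ is a translate of $\pi$. Theorem~\ref{thm:brown}(b) and Definition~\ref{def:pm} give the two limits.
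\end{IEEEproof}
The value $\Lambda$ agrees with the ground state description in \cite{Lei26}. The new point is that posterior matching finds the optimal steady state, with the distortion entering the encoder only through the input law.

\section{\bf Examples}\label{sec:examples}
\subsection{\bf Tracking: Horstein's Scheme and Brain-Machine Interfaces}
On a binary symmetric channel with crossover probability $q<1/2$ and uniform input, the encoder only reports whether the source is above the posterior median. This is the rule proposed for a human user in \cite{GC11}, where the implemented scheme assumes a fixed intent. Here $\beta=(\sqrt q+\sqrt{1-q})/\sqrt2<1$. By Theorem~\ref{thm:track}, the same rule follows a moving intent of the form \eqref{eq:source} whenever
\[ \log a<\log2+q\log q+(1-q)\log(1-q). \]
Only the filter needs the source model.

\subsection{\bf Tracking: Control over a Discrete Memoryless Channel}
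In Corollary~\ref{cor:vector}, let $C_i=HU_i$ with $(A,H)$ stabilizable. Take $U_i=-FZ_i$ with $A-HF$ stable. Then
\[ W_{i+1}=(A-HF)W_i+HF(W_i-Z_i)+V_i, \]
so the state has a bounded moment of some positive order. By Lemma~\ref{lem:sep}(b), this works over every finite-alphabet memoryless feedback channel whose capacity exceeds $\sum_j\log^+|\lambda_j|$.

\subsection{\bf Reversible Limits}
In each case below, $\pi$ is log-concave and its score has law $\nu$. By Lemma~\ref{lem:gap}(a) and (M3), it is the limit in Theorem~\ref{thm:brown}, up to translation.
\begin{itemize}
\item For $\nu=\mathcal N(0,P)$, $\pi=\mathcal N(0,1/P)$. The limit is the linear innovations code, even from a non-Gaussian prior.
\item For $\nu$ uniform on $\{-c,c\}$, which is bisection at the median, $\pi(w)=\frac c2e^{-c|w|}$. The limit sends the sign of the error.
\item For $\nu$ uniform on $[-c,c]$, $\pi(w)=\frac c4\,\mathrm{sech}^2(cw/2)$.
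\item For $\nu$ uniform on the sphere of radius $c$ in $\R^d$, $\pi(w)\propto e^{-c|w|}$.
\item For $\nu$ the law of $m$ minus a $\mathrm{Gamma}(m,1)$ variable, $\pi(w)\propto\exp(-mw-e^{-w})$. Up to scaling and drift, \eqref{eq:limit} is then the generalized Brownian queue of O'Connell and Yor \cite{OY01}.
\end{itemize}

\section{\bf Discussion and Conclusion}\label{sec:disc}
The information gain cost of \cite{GC11} is built from a converse and does not mention estimation error. For the sources treated here, optimizing it by a monotone map is nevertheless enough. On separating channels the rule tracks up to the data-rate limit. For a Brownian source over the white Gaussian channel it converges to a reversible code, which links the information gain and time-reversibility viewpoints of \cite{GC11}.

Several things are not proved. We do not find the largest moment that posterior matching keeps bounded. The vector result uses time sharing, not a single transport map. In Section~\ref{sec:brown}, the refresh intervals of Lemma~\ref{lem:hold} may have to shrink with time. Finally, Corollary~\ref{cor:opt} concerns the limiting error law. It does not assert that the expectation of an unbounded distortion converges.

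\appendices

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
\begin{IEEEproof}
(a) A separating pair clearly has no fixed point. Conversely, suppose there is none. The laws $P_{Y|\Theta\le\theta}$ and $P_{Y|\Theta>\theta}$ are continuous in $\theta$ in total variation, so $b$ is continuous and less than one on $(0,1)$. As $\theta\to0$, they tend to $P_{Y|X=x_1}$ and $P_Y$, where $x_1$ is the first letter used. These limits differ, since otherwise every small $\theta$ would be a fixed point. The same holds as $\theta\to1$. Hence $\beta<1$.

(b) Take a capacity-achieving $P_X$ of smallest support. Suppose $\sum_xc_xP_{Y|X=x}=0$ for some nonzero $c$ on that support. Then $\sum_xc_x=0$, and the inputs $P_X+tc$ all have the same output law. Mutual information is therefore affine in $t$, and so it is constant. Increasing $t$ removes a letter, a contradiction. Thus the rows in use are linearly independent, and there are at least two of them.

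A fixed point would now require $P_{X|\Theta\le\theta}=P_X$. This fails, because conditioning on $\Theta\le\theta$ lowers the probability of the last letter.

(c) The function $m(\theta)=\E[\arctan Y|\Theta=\theta]$ is nondecreasing and not almost everywhere constant. For $\theta\le1/2$,
\[ \E[m(\Theta)|\Theta>\theta]-\E[m(\Theta)|\Theta\le\theta]\ge\E\,m(\Theta)-\E[m(\Theta)|\Theta\le1/2]>0, \]
and a symmetric bound holds for $\theta>1/2$. Since $\arctan$ is bounded, the two output laws are uniformly apart in total variation. Hence $\beta<1$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:static}}\label{app:static}
\begin{IEEEproof}
We may assume $R>0$. Put $U_0=U$ and $U'_0=1/2$, and let $U_j=\omega_{Y_j}(U_{j-1})$ and $U'_j=\omega_{Y_j}(U'_{j-1})$. Reversing the order of the outputs shows that $(U_k,U'_k)$ has the law of $(\omega^k(U),\omega^k(1/2))$. By \eqref{eq:martk},
\begin{equation}\label{eq:sync}
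\E|U_k-U'_k|=\int_0^1\E\min\{G^k(\theta),1-G^k(\theta)\}\,d\theta\le\beta^k .
\end{equation}

The Markov chain $(U_j)$ is stationary with uniform law. Since $U'_k$ is independent of $U_0$, \eqref{eq:sync} gives $\mathrm{Cov}(\phi(U_0),\chi(U_k))\to0$ for bounded $\phi$ and Lipschitz $\chi$. By approximation in $L^1$, the same holds for all bounded $\chi$. So bounded harmonic functions of this chain are almost everywhere constant. A bounded harmonic function of the chain $(U_{j-1},Y_j)$ has the form $\chi(\omega_y(u))$, with $\chi$ harmonic for $(U_j)$. Hence $(U_{j-1},Y_j)$ is stationary and ergodic.

Define
\[ r_\delta(u,y)=\sup_{0<|v-u|\le\delta}\frac{|\omega_y(v)-\omega_y(u)|}{|v-u|}. \]
Each $\omega_y$ is monotone with values in $[0,1]$. The Hardy--Littlewood maximal inequality therefore gives $\P(r_1(U,Y)>t)\le c/t$ for independent $U$ and $Y$. So $\E\log^+r_1(U,Y)<\infty$. As $\delta\downarrow0$, $r_\delta(u,y)$ decreases for almost every $u$ to $\omega_y'(u)=1/\gamma_y(\omega_y(u))$. Since $(\omega_Y(U),Y)$ has the law of $(\Theta,Y)$, monotone convergence gives $\E\log r_\delta(U,Y)\downarrow-I_*$.

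Fix $R_1\in(R,I_*)$, and fix $\delta$ with $\E\log r_\delta(U,Y)<-R_1$. By the ergodic theorem,
\[ H_m=\sup_{j\ge0}\sum_{i=m+1}^{m+j}\big(\log r_\delta(U_{i-1},Y_i)+R_1\big) \]
is finite almost surely. Its law does not depend on $m$. On the event $|U_m-U'_m|\le\delta e^{-H_m}$, induction on $j$ gives
\[ |U_{m+j}-U'_{m+j}|\le|U_m-U'_m|\prod_{i=m+1}^{m+j}r_\delta(U_{i-1},Y_i)\le\delta e^{-jR_1}\qquad\text{for all }j\ge0. \]
By \eqref{eq:sync}, the probability of this event tends to one as $m\to\infty$. Letting $k\to\infty$ and then $m\to\infty$ proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
\begin{IEEEproof}
Put $v=t/2k$, $x_n=x$ and $x'_n=x+t$. Define
\[ x_{j+1}=f_j(x_j)-v,\qquad x'_{j+1}=f_j(x'_j)+v . \]
Then $x_j$ and $x'_j$ are functions of $Y^{j-1}$, and $x'_{n+k}-x_{n+k}\le a^k(t+2kv)=2a^kt$.

Let $l_j=\P(W_j<x_j|Y^{j-1})$. The event $W_j<x_j$ forces $\Theta_j\le l_j$. The events $W_j\ge x_j$ and $|V_j|\le v$ together force $W_{j+1}\ge x_{j+1}$. Hence
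\[ l_{j+1}\le G_{Y_j}(l_j)+\P(|V_j|>v\,|\,Y^j). \]
Let $\theta_n=\theta\ge l_n$ and $\theta_{j+1}=G_{Y_j}(\theta_j)$. The map $G_{Y_j}$ is nondecreasing, is independent of $Y^{j-1}$, and preserves means by \eqref{eq:mart}. As in the Crandall--Tartar principle \cite{CT80}, it follows that
\[ \E\big[(G_{Y_j}(l_j)-G_{Y_j}(\theta_j))^+\,\big|\,Y^{j-1}\big]=(l_j-\theta_j)^+ . \]
Summing over the block gives $\E_n(l_{n+k}-G^k(\theta))^+\le\delta(t)$.

For $l'_j=\P(W_j>x'_j|Y^{j-1})$, the mirror argument gives $\E_n(l'_{n+k}-1+G^k(\theta'))^+\le\delta(t)$. Finally, $\tau_{p'}(2a^kt)\le l_{n+k}+l'_{n+k}$. Take $\Delta$ to be the sum of the two positive parts.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
\begin{IEEEproof}
For $t<t'$, the standard bound for the white Gaussian channel with feedback \cite{KZZ} states that
\begin{equation}\label{eq:kzz}
I\big(W;(Y_u)_{u\le t'}\,\big|\,\cF_t\big)\le\frac12\int_t^{t'}\E|X_u|^2du,
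\end{equation}
where $W$ is the whole source path. Taking $t=0$ shows that $B_{t'}$ has a density and that $\E h(B_{t'})$ is finite.

For $u\ge t$, the law $B_{u|t}$ of $W_u$ given $\cF_t$ is $B_t$ convolved with $\mathcal N(0,(u-t)I)$. By \eqref{eq:kzz} and de Bruijn's identity,
\[ \E h(B_{t'})\ge\E h(B_{t'|t})-\frac12\int_t^{t'}\E|X_u|^2du=\E h(B_t)+\frac12\int_t^{t'}\big(\E J(B_{u|t})-\E|X_u|^2\big)du . \]
Sum over the $m$th dyadic partition of $[t_0,t_1]$, and let $t_m(u)$ be the left endpoint of the cell containing $u$. Since $Y$ is continuous, $\cF_{t_m(u)}$ increases to $\cF_u$. By martingale convergence, $B_{u|t_m(u)}\to B_u$ weakly, almost surely. Lower semicontinuity of $J$ and Fatou's lemma finish the proof.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:hold}}\label{app:hold}
We first record a form of the stability of transport maps. Each map is extended arbitrarily to all of $\R^d$.
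\begin{lemma}\label{lem:stable}
Let $\mathcal K$ be a weakly compact set of absolutely continuous laws, and let $\eps>0$. There is $\eta>0$ with the following property. If $U\sim q\in\mathcal K$, $\P(|U-U'|>\eta)\le\eta$, and the law of $U'$ is within $\eta$ of a density $q'$ in total variation, then
\[ \P\big(|\Gamma_q(U)-\Gamma_{q'}(U')|>\eps\big)\le\eps . \]
\end{lemma}
\begin{IEEEproof}
Suppose there are counterexamples $(U_m,U'_m,q_m,q'_m)$ with $\eta_m\to0$. By maximal coupling, we may change $U'_m$ on an event of vanishing probability so that $U'_m\sim q'_m$. Along a subsequence, $q_m$ and $q'_m$ converge weakly to a common $q\in\mathcal K$.

Every weak limit of the laws of $(U_m,\Gamma_{q_m}(U_m))$ couples $q$ with $\nu$ and has cyclically monotone support. It is therefore the coupling induced by $\Gamma_q$. The same holds for the primed sequence.

Given $\eps'>0$, Lusin's theorem provides a continuous $\chi$ with $q(|\Gamma_q-\chi|\ge\eps')<\eps'$. By the portmanteau theorem, $\P(|\Gamma_{q_m}(U_m)-\chi(U_m)|\ge\eps')<\eps'$ for large $m$, and likewise with primes. Also $\chi(U_m)-\chi(U'_m)\to0$ in probability. For small $\eps'$ this is a contradiction.
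\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hold}]
Let $t\in[m,m+1]$, and let $t_i$ be the last refresh time, with $t-t_i\le\delta$. The code has power $P$ at all times. By Lemma~\ref{lem:entropy}, $\E h(B_t)\ge h(B_0)-P(m+1)/2$. So $\E D(B_t\|\mathcal N(0,I))$ has a bound depending only on $m$, $P$ and the prior. Sublevel sets of this divergence are weakly compact and consist of densities. Thus $B_t$ lies in a fixed set $\mathcal K$ with probability as close to one as we wish.

Condition on $\cF_t$, and take $U=W_t$, $U'=W_{t_i}$ and $q'=B_{t_i}$. We have $\E|U-U'|^2\le d\delta$. By \eqref{eq:kzz}, the mean divergence of the conditional law of $U'$ from $q'$ is at most $P\delta/2$. The Markov and Pinsker inequalities and Lemma~\ref{lem:stable} now show that $X^*_t-X_t\to0$ in probability as $\delta\to0$. This is uniform in $t\in[m,m+1]$ and in all earlier refresh times.

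Both variables have law $\nu$, so the convergence also holds uniformly in mean square. Choose $\delta_m$ so that $\E|X^*_t-X_t|^2\le2^{-m}$ on $[m,m+1]$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:lyap}}\label{app:lyap}
We use the differentiation formula for the Wasserstein distance \cite[Thms.~8.3.1, 8.4.7 and Sec.~8.5]{AGS}. Let $(q_u)$ be a weakly continuous curve of densities of finite variance that solves $\partial_uq_u+\nabla\cdot(v_uq_u)=0$, with $\iint|v_u|^2dq_u\,du<\infty$. Since $2K(q)=\int|w|^2dq+P-\mathcal W_2^2(q,\nu)$, the formula says that $K(q_u)$ is absolutely continuous and
\begin{equation}\label{eq:ags}
\frac d{du}K(q_u)=\int\Gamma_{q_u}\cdot v_u\,dq_u\qquad\text{for almost every }u .
\end{equation}

\begin{IEEEproof}
We view the posterior in a frame that moves with the channel output. Put $\xi_u=W_u-Y_u$. Fix $t$, and for $u\ge t$ let $q_{u|t}$ be the law of $\xi_u$ given $\cF_t$. This law is a mixture of translates of $B_u$, so it has a density. By translation invariance and concavity of $K$,
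\begin{equation}\label{eq:concave}
K(q_{t|t})=K(B_t),\qquad \E[K(B_u)|\cF_t]\le K(q_{u|t}).
\end{equation}
For $f\in C_c^\infty$, It\^o's formula and integration by parts against $B_u$ give
\[ \frac d{du}\int f\,dq_{u|t}=\E\big[\Delta f(\xi_u)-X_u\cdot\nabla f(\xi_u)\,\big|\,\cF_t\big]=\E\big[(S_u-X_u)\cdot\nabla f(\xi_u)\,\big|\,\cF_t\big]. \]
So, almost surely, $q_{u|t}$ solves the continuity equation with velocity $v_u(w)=\E[S_u-X_u|\xi_u=w,\cF_t]$. This velocity is square integrable on bounded time intervals, by Lemma~\ref{lem:entropy} and $\E|S_u|^2=\E J(B_u)$. From \eqref{eq:ags} and \eqref{eq:concave}, for $t<t'$,
\[ \E K(B_{t'})-\E K(B_t)\le\int_t^{t'}\E\big[\Gamma_{q_{u|t}}(\xi_u)\cdot(S_u-X_u)\big]du . \]

Sum this over the $m$th dyadic partition of $[t_0,t_1]$, with $t_m(u)$ as in Appendix~\ref{app:entropy}. For fixed $u$, the densities $q_{u|t_m(u)}=\E[q_{u|u}|\cF_{t_m(u)}]$ form a martingale in $L^1(\R^d)$. It converges almost surely in that norm to $q_{u|u}$. Apply Lemma~\ref{lem:stable} conditionally on $\cF_u$, with $U=U'=\xi_u$. It shows that
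\[ \Gamma_{q_{u|t_m(u)}}(\xi_u)\to\Gamma_{q_{u|u}}(\xi_u)=X^*_u \]
in probability. All these variables have law $\nu$, so they converge in mean square.

The integrands are dominated by $(P\,\E|S_u-X_u|^2)^{1/2}$, which is integrable in $u$. Hence
\[ \E K(B_{t_1})-\E K(B_{t_0})\le\int_{t_0}^{t_1}\E[X^*_u\cdot(S_u-X_u)]\,du . \]
Subtract the inequality of Lemma~\ref{lem:entropy} and complete the squares:
\[ X^*\cdot(S-X)-\tfrac12|S|^2+\tfrac12|X|^2=\tfrac12|X^*-X|^2-\tfrac12|X^*-S|^2 . \]
This gives \eqref{eq:lyap}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{IEEEproof}
(a) Let $Q$ be the optimal transport map from $p$ to $\pi$. The pair $(Q,\Gamma_p)$ couples $\pi$ with $\nu$, so $K(\pi)\ge\int Q\cdot\Gamma_p\,dp$. Displacement convexity of entropy \cite[Secs.~10.1 and~10.4]{AGS} gives $h(\pi)\le h(p)+\int(Q(w)-w)\cdot\sigma_p\,dp$. Together these give
\[ L(p)-L(\pi)\le\int(w-Q(w))\cdot(\Gamma_p-\sigma_p)\,dp, \]
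and the Cauchy--Schwarz inequality finishes the proof.

(b) Translate each $p_m$ to have mean zero. By (M1), the first moments are bounded. By (M2) and (M3), every subsequence has a further subsequence that converges weakly to a translate $\pi'$ of $\pi$. Along it, $K$ and $-h$ are both lower semicontinuous and their sum converges to $L(\pi')$. Hence $h(p_m)\to h(\pi')$.

Put $r_m=(p_m+\pi')/2$. By (M2), $\limsup h(r_m)\le h(\pi')$, so
\[ D(p_m\|r_m)+D(\pi'\|r_m)=2h(r_m)-h(p_m)-h(\pi')\to0 . \]
Pinsker's inequality gives $p_m\to\pi'$ in $L^1$. The marginals of $\pi'$ are log-concave and so have unique medians. The medians of $p_m$ converge to them, and translation is continuous in $L^1$. Hence $p_m(\cdot+z_m)\to\pi$ along the subsequence, and therefore along the whole sequence.
\end{IEEEproof}

\end{document}
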